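\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage{enumitem}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hm}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Sharp Non-Strict Finsler Lemma\\ for Any Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the unified non-strict Finsler lemma from one quadratic constraint to $k$ constraints, with no assumptions on the matrices. We show that $M+\alpha_1N_1+\dots+\alpha_kN_k$ is positive semi-definite for some $\alpha$ if and only if Finsler's implication holds modulo $t^{2^k}$ for polynomial matrices in $t$ with about $\sqrt{2k}$ columns. A second equivalent condition is that the inequality can be solved separately on each subspace of dimension at most $k+1$. The order, the number of columns and the dimension are each optimal for every $k$. The subspace criterion holds for arbitrary convex sets of multipliers, and all three constants are also determined for Hermitian matrices. Applications include an exact S-procedure without a Slater condition and a compression theorem for semidefinite programs.
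\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{insler}~\cite{Finsler} proved that a quadratic form which is positive on the non-trivial zeros of a second form becomes positive definite after adding a multiple of that form. For non-strict inequalities, Meijer, Scheres, van den Eijnden, Holicki, Scherer and Heemels obtained the following statement, which unites results of Mor\'e~\cite{More} and of Anstreicher and Wright~\cite{Anstreicher}. Notation is collected at the end of this section.

\begin{lemma}[{\cite[Thm.~1]{Meijer}}]\label{lem:nsfl}
Let $M,N$ be real symmetric matrices, and consider the conditions
\begin{enumerate}[label=(NS\arabic*),leftmargin=*]
\item\label{NS1} $M+\alpha N\succcurlyeq0$ for some $\alpha\in\R$;
\item\label{NS2} $x^\top Nx=0$ implies $x^\top Mx\geqslant0$;
\item\label{NS3} $Nx=0$ and $x^\top Mx=0$ imply $Mx=0$.
\end{enumerate}
Then \ref{NS1} is equivalent to \ref{NS2} together with \ref{NS3}.
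\end{lemma}

Problems in robust control and quadratic optimization usually involve several constraints, each with its own multiplier. They lead to the linear matrix inequality (LMI)
\begin{equation}\label{eq:lmi}
A(\alpha)\coloneqq M+\alpha_1N_1+\dots+\alpha_kN_k\succcurlyeq0 .
\end{equation}
It is classical that, for $k\geqslant2$, even the strict lemma fails unless several real vectors are tested at once. The non-strict problem has a further obstruction, which a condition like \ref{NS3} cannot detect.

\begin{example}\label{ex:intro}
For $x=(y,z_1,z_2)\in\R^3$, let $x^\top Mx=-yz_2$, $x^\top N_1x=z_2^2-yz_1$ and $x^\top N_2x=y^2$, so that
\[
A(\alpha)=\begin{bmatrix}\alpha_2&-\alpha_1/2&-1/2\\-\alpha_1/2&0&0\\-1/2&0&\alpha_1\end{bmatrix}.
\]
The common zeros of the two constraints are the multiples of $(0,1,0)$, and all of them lie in $\ker M$. The analogues of \ref{NS2} and \ref{NS3} therefore hold. Yet \eqref{eq:lmi} is infeasible: the second row forces $\alpha_1=0$, and then the third row is non-zero but has a zero diagonal entry.
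\end{example}

The main result of this paper gives two necessary and sufficient conditions for feasibility of \eqref{eq:lmi}, for every $k$ and all matrices. The first rests on the observation that \ref{NS2} and \ref{NS3} together form a single implication, namely \ref{NS2} for vectors $x_0+tx_1$ with $t^2=0$. We prove that the same implication is exact for $k$ constraints if one computes modulo $t^{2^k}$, and that it needs no more test vectors than the strict problem does. The second condition is of Helly type: it suffices to solve \eqref{eq:lmi} on each subspace of dimension at most $k+1$, with multipliers that may depend on the subspace. We also prove that none of the three constants in these conditions can be lowered.

Section~\ref{sec:existing} reviews what is known for several constraints. Section~\ref{sec:main} states and discusses the main results, Section~\ref{sec:applications} applies them, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

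{\bf Notation. }Throughout, $\F$ is $\R$ or $\mathbb{C}$, and $X^*$ is the conjugate transpose of $X$. The real vector space of Hermitian matrices in $\F^{n\times n}$ is $\Hm^n$, with inner product $\tr(AB)$. Its dimension $h(n)$ is $n(n+1)/2$ for $\F=\R$ and $n^2$ for $\F=\mathbb{C}$. We put
\[
r_k\coloneqq\max\{p\mid h(p)\leqslant k+1\},
\]
which equals $\lfloor(\sqrt{8k+9}-1)/2\rfloor$ for $\F=\R$ and $\lfloor\sqrt{k+1}\rfloor$ for $\F=\mathbb{C}$. Positive definiteness and semi-definiteness are written $A\succ0$ and $A\succcurlyeq0$. For $A\in\Hm^n$ and a matrix $X$ with $n$ rows, $A[X]\coloneqq\tr(X^*AX)$. A set $\cC\subset\Hm^n$ is \emph{infeasible} if it contains no positive semi-definite matrix, and $V^*\cC V\coloneqq\{V^*AV\mid A\in\cC\}$ is a \emph{compression} of $\cC$. The dimension of a convex set is that of its affine hull.

The variable $t$ is always real. For a scalar- or matrix-valued power series $f$ in $t$, $\ord f$ is the lowest power with a non-zero coefficient, and $\ord0=\infty$. For real series, $f=_dg$ means $\ord(f-g)\geqslant d$. We write $f<_d0$ if $\ord f<d$ and the first non-zero coefficient of $f$ is negative, and $f\geqslant_d0$ otherwise. This is the lexicographic order on the first $d$ coefficients.

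\section{Existing results for several constraints}\label{sec:existing}
Earlier work either keeps the form of Finsler's lemma and assumes strictness or regularity, or treats all LMIs by certificates of a different kind.

\subsection{The strict case}
A separation argument and the rank bound of Barvinok~\cite{Barvinok} and Pataki~\cite{Pataki} give the following well-known statement, whose homogeneous form goes back to Bohnenblust~\cite{Bohnenblust}.

\begin{lemma}\label{lem:strict}
Let $M,N_1,\dots,N_k\in\Hm^n$. Then $A(\alpha)\succ0$ for some $\alpha\in\R^k$ if and only if $M[X]>0$ for all non-zero $X\in\F^{n\times r_k}$ with $N_1[X]=\dots=N_k[X]=0$.
\end{lemma}

Non-strict statements with a single test vector are available for few forms. Under regularity assumptions, Fradkov and Yakubovich~\cite{Fradkov} treated two Hermitian constraints and Polyak~\cite{Polyak} two real ones. More recent work concerns three real or four complex forms~\cite{Ai,Hoang} and pairs of inhomogeneous quadratic functions~\cite{Wang}.

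\subsection{The non-strict case}
Exact certificates of infeasibility come from facial reduction~\cite{BorweinWolkowicz,Waki}, from Ramana's extended dual~\cite{Ramana}, and from the sums of squares dual of Klep and Schweighofer~\cite{Klep}. A compact version is due to Liu and Pataki.

\begin{lemma}[{\cite[Thm.~4(3)]{Liu}}]\label{lem:liu}
Let $\F=\R$. The LMI \eqref{eq:lmi} is infeasible if and only if there are $s\leqslant n$ and $Y_1,\dots,Y_{s+1}\in\Hm^n$ with the following properties. Each $Y_l$ is orthogonal to $N_1,\dots,N_k$, we have $\tr(MY_l)=0$ for $l\leqslant s$ and $\tr(MY_{s+1})=-1$, and $\tr(Y_lS)\geqslant0$ for every $S\succcurlyeq0$ orthogonal to $Y_1,\dots,Y_{l-1}$.
\end{lemma}

The matrices $Y_2,\dots,Y_{s+1}$ can be indefinite, and the lemma does not bound their ranks. It thus does not say how many test vectors, or how large a part of $\R^n$, are needed to see infeasibility. Louren\c{c}o, Muramatsu and Tsuchiya~\cite{Lourenco} bound the number of relevant variables in terms of $n$, whereas we bound the relevant matrix size in terms of $k$. Random compressions that preserve infeasibility are studied in~\cite{Bluhm}. They rely on a strictly separating hyperplane, which does not exist in Example~\ref{ex:intro}.

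\section{Main results}\label{sec:main}
\subsection{A non-strict Finsler lemma for $k$ constraints}
For positive integers $d$ and $r$, let $T(d,r)$ denote the statement that every polynomial matrix $X\in\F[t]^{n\times r}$ satisfies
\[
N_1[X]=_d0,\ \dots,\ N_k[X]=_d0\quad\Longrightarrow\quad M[X]\geqslant_d0 .
\]
Only the first $d$ coefficients of $X$ matter. In particular, $T(1,1)$ is the direct analogue of \ref{NS2}.

\begin{theorem}\label{thm:main}
Let $k\geqslant1$ and $M,N_1,\dots,N_k\in\Hm^n$. The following are equivalent:
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item\label{K1} $A(\alpha)\succcurlyeq0$ for some $\alpha\in\R^k$;
\item\label{K2} $T(2^k,r_k)$ holds;
\item\label{K3} for every $V\in\F^{n\times(k+1)}$ there is $\alpha\in\R^k$ such that $V^*A(\alpha)V\succcurlyeq0$.
\end{enumerate}
\end{theorem}

The three constants are independent of $n$, and the number of columns in \ref{K2} is the same as in Lemma~\ref{lem:strict}. For instance, two real vectors suffice for up to four constraints, and one complex vector suffices for two. The two tests can also be combined. Applying \ref{K2} to an infeasible compression shows that, if \eqref{eq:lmi} is infeasible, then \ref{K2} is violated by some $X$ whose columns stay in a fixed subspace of dimension at most $k+1$.

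\begin{example}
In Example~\ref{ex:intro}, take $x(t)=(t^2,1,t)$. Then $N_1[x]=0$, $N_2[x]=t^4$ and $M[x]=-t^3$. Hence $T(4,1)$, and with it \ref{K2}, fails.
\end{example}

The subspace criterion remains valid under arbitrary convex restrictions on the multipliers.

\begin{theorem}\label{thm:helly}
Let $\cC\subset\Hm^n$ be a convex set of dimension at most $k$. Then $\cC$ contains a positive semi-definite matrix if and only if $V^*\cC V$ contains one for every $V\in\F^{n\times(k+1)}$.
\end{theorem}

Here $\cC$ need not be closed or bounded. For compact $\cC$, the statement follows from Helly's theorem applied to the sets $\{A\in\cC\mid x^*Ax\geqslant0\}$. That argument fails in general. Indeed, by Farkas' lemma, any finite number of the scalar inequalities $x^\top A(\alpha)x\geqslant0$ in Example~\ref{ex:intro} have a common solution.

\subsection{Discussion}
Each constant in Theorem~\ref{thm:main} is optimal. Moreover, a lower order cannot be compensated by more columns, nor fewer columns by a higher order.

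\begin{proposition}\label{prop:sharp}
Let $k\geqslant1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is an infeasible LMI \eqref{eq:lmi} with $n=k+1$ such that $T(d,r)$ holds for all $d<2^k$ and all $r$, and such that $V^*A(\alpha)V\succcurlyeq0$ is feasible for every $V\in\F^{n\times k}$.
\item There is an infeasible LMI \eqref{eq:lmi} such that $T(d,r)$ holds for all $d$ and all $r<r_k$.
\end{enumerate}
\end{proposition}

Since $r_1=1$, the next proposition identifies Lemma~\ref{lem:nsfl} as the case $k=1$ of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:one}
For $\F=\R$, $k=1$ and $N=N_1$, the statement $T(2,1)$ is equivalent to \ref{NS2} together with \ref{NS3}.
\end{proposition}

Several ingredients of our proofs come from earlier work. The induction on the number of variables is a form of facial reduction, and its case distinction is close to the one in the low-dimensionality certificate of~\cite{Klep}. Ranks are lowered as in~\cite{Barvinok,Pataki}. That a facial reduction step can cost a factor of two in an exponent is known from Sturm's error bounds~\cite{Sturm}, and the example for Proposition~\ref{prop:sharp}(a) is a variant of his. The new part is the construction that meets the optimal constants. For \ref{K2}, each removal of a column doubles the order, and we show that one doubling per eliminated variable pays for all steps. For \ref{K3}, one generic vector is shared by all steps, so that each variable costs only one further dimension.

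\section{Applications}\label{sec:applications}
\subsection{An exact S-procedure}
Inequality constraints and non-negative multipliers are covered with the same constants. No Slater point is required.

\begin{corollary}\label{cor:S}
Let $M,N_1,\dots,N_k\in\Hm^n$, $k\geqslant1$, and $d=2^k$. There are $\alpha_1,\dots,\alpha_k\geqslant0$ with $M-\sum_i\alpha_iN_i\succcurlyeq0$ if and only if $M[X]\geqslant_d0$ for all $X\in\F[t]^{n\times r_k}$ that satisfy $N_i[X]\geqslant_d0$ for $i=1,\dots,k$.
\end{corollary}

For two Hermitian constraints, the setting of~\cite{Fradkov}, this is a test on single vectors with polynomial entries of degree at most three.

\subsection{Compression of semidefinite programs}
Under a Slater condition, a convex semi-infinite program can be reduced to finitely many of its constraints~\cite{Borwein}. For LMIs, a compression achieves this without any regularity or attainment assumption.

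\begin{corollary}\label{cor:sdp}
Let $M,N_1,\dots,N_k\in\Hm^n$, and let $J\colon\R^k\to\R$ be quasiconvex. There is $V\in\F^{n\times(k+1)}$ such that, with $\inf\emptyset=\infty$,
\[
\inf_{A(\alpha)\succcurlyeq0}J(\alpha)=\inf_{V^*A(\alpha)V\succcurlyeq0}J(\alpha).
\]
\end{corollary}

An affine space $\cA\subset\Hm^n$ is \emph{weakly infeasible} if it is infeasible but has distance zero to the positive semi-definite cone. For $\F=\R$, every such space contains a weakly infeasible affine subspace of dimension at most $n-1$~\cite[Thm.~10]{Lourenco}. Theorem~\ref{thm:helly} supplies the opposite inequality for minimal instances.

\begin{corollary}\label{cor:minimal}
Let $\F=\R$ and let $\cA\subset\Hm^n$ be weakly infeasible. If no proper affine subspace of $\cA$ and no compression of $\cA$ to a size below $n$ is weakly infeasible, then $\dim\cA=n-1$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}
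The coupling condition of the non-strict Finsler lemma is the first-order part of an implication between quadratic forms over truncated polynomials. With $k$ constraints, this implication characterizes feasibility at order $2^k$ with $r_k$ columns, and feasibility is decided on subspaces of dimension $k+1$. All three constants are optimal. The results are structural: we do not claim that they give a faster algorithm for deciding feasibility.

\begin{thebibliography}{99}
\bibitem{Finsler} P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol.~9, pp.~188--192, 1936--1937.
\bibitem{More} J.~J. Mor\'e, ``Generalizations of the trust region problem,'' \emph{Optim. Methods Softw.}, vol.~2, pp.~189--209, 1993.
\bibitem{Anstreicher} K.~M. Anstreicher and M.~H. Wright, ``A note on the augmented Hessian when the reduced Hessian is semidefinite,'' \emph{SIAM J. Optim.}, vol.~11, pp.~243--253, 2000.
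\bibitem{Meijer} T.~J. Meijer, K.~J.~A. Scheres, S.~van den Eijnden, T.~Holicki, C.~W. Scherer, and W.~P.~M.~H. Heemels, ``A unified non-strict Finsler lemma,'' \emph{IEEE Control Syst. Lett.}, 2024.
\bibitem{Barvinok} A.~I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, pp.~189--202, 1995.
\bibitem{Pataki} G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, pp.~339--358, 1998.
\bibitem{Bohnenblust} F.~Bohnenblust, ``Joint positiveness of matrices,'' technical report, 1948.
\bibitem{Fradkov} A.~L. Fradkov and V.~A. Yakubovich, ``The S-procedure and duality relations in nonconvex problems of quadratic programming,'' \emph{Vestnik Leningrad Univ. Math.}, vol.~6, pp.~101--109, 1979.
\bibitem{Polyak} B.~T. Polyak, ``Convexity of quadratic transformations and its use in control and optimization,'' \emph{J. Optim. Theory Appl.}, vol.~99, pp.~553--583, 1998.
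\bibitem{Ai} W.~Ai, W.~Liang, and J.~Yuan, ``On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints,'' arXiv:2304.04174, 2023.
\bibitem{Hoang} T.~N. Hoang and H.~Q. Nguyen, ``Hidden convexity of the joint range of three quadratic forms and applications,'' arXiv:2610.30706, 2026.
\bibitem{Wang} M.-C. Wang, R.-L. Sheu, and H.-Q. Nguyen, ``Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities,'' arXiv:2608.30571, 2026.
\bibitem{BorweinWolkowicz} J.~M. Borwein and H.~Wolkowicz, ``Regularizing the abstract convex program,'' \emph{J. Math. Anal. Appl.}, vol.~83, pp.~495--530, 1981.
\bibitem{Waki} H.~Waki and M.~Muramatsu, ``Facial reduction algorithms for conic optimization problems,'' \emph{J. Optim. Theory Appl.}, vol.~158, pp.~188--215, 2013.
\bibitem{Ramana} M.~V. Ramana, ``An exact duality theory for semidefinite programming and its complexity implications,'' \emph{Math. Program.}, vol.~77, pp.~129--162, 1997.
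\bibitem{Klep} I.~Klep and M.~Schweighofer, ``An exact duality theory for semidefinite programming based on sums of squares,'' \emph{Math. Oper. Res.}, vol.~38, pp.~569--590, 2013.
\bibitem{Liu} M.~Liu and G.~Pataki, ``Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming,'' \emph{Math. Program.}, vol.~167, pp.~435--480, 2018. Numbering as in arXiv:1507.00290.
\bibitem{Lourenco} B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya, ``A structural geometrical analysis of weakly infeasible SDPs,'' \emph{J. Oper. Res. Soc. Japan}, vol.~59, pp.~241--257, 2016. Numbering as in arXiv:1507.06843.
\bibitem{Bluhm} A.~Bluhm and D.~Stilck Fran\c{c}a, ``Dimensionality reduction of SDPs through sketching,'' arXiv:1707.09863, 2017.
\bibitem{Sturm} J.~F. Sturm, ``Error bounds for linear matrix inequalities,'' \emph{SIAM J. Optim.}, vol.~10, pp.~1228--1248, 2000.
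\bibitem{Borwein} J.~M. Borwein, ``Direct theorems in semi-infinite convex programming,'' \emph{Math. Program.}, vol.~21, pp.~301--318, 1981.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Two auxiliary lemmas}
The first lemma provides the reduction step for both theorems.

\begin{lemma}\label{lem:step}
Let $\cC\subset\Hm^n$ be non-empty, convex and infeasible, with affine hull $\cA$. There is $U\in\F^{n\times p}$, $p\geqslant1$, for which one of the following holds:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item\label{R1} $A[U]\leqslant0$ for all $A\in\cC$, and $U^*\cA U$ spans $\Hm^p$;
\item\label{R2} $p\geqslant2$, and $U^*\cA U$ is the space of all matrices in $\Hm^p$ with zero trace;
\item\label{R3} $U=u$ is a vector, $u^*Au=0$ for all $A\in\cA$, and $Au\neq0$ for some $A\in\cA$.
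\end{enumerate}
If $\cA$ is infeasible too, then in cases \ref{R2} and \ref{R3} we may also assume that $NU=0$ for some non-zero $N\in\cA-\cA$.
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose that $\Delta\in\Hm^p\setminus\{0\}$ is orthogonal to $U^*\cA U$, and let $\lambda$ be an eigenvalue of $\Delta$ of largest modulus. Then $I-\Delta/\lambda$ is positive semi-definite and singular. It therefore equals $LL^*$ for some $L$ with fewer than $p$ columns, and
\begin{equation}\label{eq:drop}
A[UL]=A[U]\quad\text{for all }A\in\cA .
\end{equation}

Suppose first that, for some $U$, the function $A\mapsto A[U]$ is non-positive on $\cC$ and not identically zero there. Take such a $U$ with the fewest columns. By \eqref{eq:drop}, no non-zero $\Delta$ is orthogonal to $U^*\cA U$, so \ref{R1} holds.

From now on, suppose that
\begin{equation}\label{eq:none}
A[U]\leqslant0\text{ on }\cC\quad\Longrightarrow\quad A[U]=0\text{ on }\cA
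\end{equation}
for every $U$. Let $\cK=\bigcap_{A\in\cC}\ker A$, and let the columns of $P$ be an orthonormal basis of $\cK^\perp$, which is non-zero because $0\notin\cC$. Since $A=P(P^*AP)P^*$ on $\cC$, the convex set $P^*\cC P$ is infeasible. Separating it from the cone of positive definite matrices gives a non-zero $Z\succcurlyeq0$ with $A[PZ^{1/2}]\leqslant0$ on $\cC$. By \eqref{eq:none}, there is thus a non-zero $U$ with $\im U\subset\cK^\perp$ and $A[U]=0$ on $\cA$. Take one with the fewest columns; these are then linearly independent.

If $p=1$, then \ref{R3} holds. Let $p\geqslant2$. If a non-zero $\Delta$ with zero trace were orthogonal to $U^*\cA U$, then $L\neq0$ and $UL\neq0$ in \eqref{eq:drop}, contradicting minimality. So $U^*\cA U$ spans the matrices with zero trace. This affine space also contains $0$. Otherwise, some $G\in\Hm^p$ would satisfy $\tr(GU^*AU)=-1$ on $\cA$, and for large $c$ we would get $A[U(cI+G)^{1/2}]=-1$ on $\cA$, contradicting \eqref{eq:none}. Hence \ref{R2} holds.

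Finally, let $\cA$ be infeasible. If its distance to the positive semi-definite cone were positive, strong separation would give $Y\succcurlyeq0$ with $A[Y^{1/2}]<0$ on $\cA$, contradicting \eqref{eq:none}. So there are $A_\nu\in\cA$ whose distance to the cone tends to zero. As $\cA$ is closed and infeasible, $\|A_\nu\|\to\infty$. Any accumulation point $N$ of $A_\nu/\|A_\nu\|$ is a non-zero positive semi-definite element of $\cA-\cA$. It satisfies $N[U]=0$, and hence $NU=0$.
\end{proof}

In the setting of Lemma~\ref{lem:step}, let $j=\dim\cA$ and
\[
\cB\coloneqq\begin{cases}\{A\in\cA\mid U^*AU=0\}&\text{in cases \ref{R1}, \ref{R2}},\\ \{A\in\cA\mid Au=0\}&\text{in case \ref{R3}}.\end{cases}
\]
If $\cB\neq\emptyset$, let $m$ be its codimension in $\cA$. When $U=u$ is a vector, define real affine functions on $\cA$ by
\[
\phi_v(A)\coloneqq2\re(v^*Au),\qquad v\in\F^n .
\]
The map $v\mapsto\phi_v$ is $\R$-linear. Recall that a linear space of affine functions without a common zero contains the constants. If it has common zeros, then it consists of all affine functions that vanish on them. This yields the following facts.
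\begin{itemize}[leftmargin=*]
\item In case \ref{R1}, $h(p)\leqslant j+1$. If $\cB\neq\emptyset$, then $m=h(p)\geqslant p$.
\item In case \ref{R2}, $\cB\neq\emptyset$ and $m=h(p)-1\geqslant p$. Every affine function vanishing on $\cB$ has the form $A\mapsto\tr(GU^*AU)$ with $G\in\Hm^p$.
\item In case \ref{R3}, if $\cB=\emptyset$, then $\phi_{v_0}=-1$ on $\cA$ for some $v_0$. Otherwise $m\geqslant1$, and the $\phi_v$ form the $m$-dimensional space of affine functions vanishing on $\cB$.
\end{itemize}

Below, \emph{analytic} means given near $t=0$ by a convergent power series with coefficients over $\F$. We use Rellich's theorem~\cite[Sec.~II.6]{Kato}: an analytic function $\Delta(t)\in\Hm^p$ can be written as $Q\diag(\lambda_1,\dots,\lambda_p)Q^*$, where the $\lambda_i$ are real and analytic, and $Q$ is analytic and unitary (real orthogonal if $\F=\R$).

\begin{lemma}\label{lem:rank}
Let $B_0,\dots,B_k\in\Hm^n$, and let $X$ be an analytic matrix with $n$ rows and $r_k+s$ columns, $s\geqslant0$. There is an analytic $X'$ with $r_k$ columns such that $B_i[X'(t)]=B_i[X(t^{2^s})]$ for all $i$.
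\end{lemma}

\begin{proof}
It suffices to remove one of $p>r_k$ columns at the price of replacing $t$ by $t^2$. The conditions $\tr(X^*B_iX\Delta)=0$ are $k+1$ homogeneous linear equations, with real analytic coefficients, in the $h(p)>k+1$ real coordinates of $\Delta\in\Hm^p$. Solve them over the field of fractions, clear denominators, and divide by a power of $t$. This gives an analytic solution with $\Delta(0)\neq0$.

Apply Rellich's theorem, and number the eigenvalues so that $\lambda_p^2\geqslant\lambda_i^2$ for all $i$ and all small $t>0$. Then $\lambda_p(0)\neq0$. The functions $\mu_i=1-\lambda_i/\lambda_p$ are analytic and non-negative for small $t>0$, and $\mu_p=0$. Each $\mu_i(t^2)$ is zero or has even order and a positive first coefficient. It therefore equals $\sigma_i(t)^2$ for a real analytic $\sigma_i$. Put
\[
X'(t)=X(t^2)Q(t^2)\diag(\sigma_1(t),\dots,\sigma_p(t)).
\]
Then $X'(t)X'(t)^*$ is the value of $X(I-\Delta/\lambda_p)X^*$ at $t^2$, so $B_i[X'(t)]=B_i[X(t^2)]$. The last column of $X'$ is zero and can be deleted.
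\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The equivalence of \ref{K1} and \ref{K3} is Theorem~\ref{thm:helly} for $\cC=\{A(\alpha)\mid\alpha\in\R^k\}$. That theorem is proved independently in the next subsection. Here we treat \ref{K2}.

{\bf Necessity: }Let $A(\alpha)\succcurlyeq0$ and $N_i[X]=_d0$ for all $i$. Then $M[X]=_dA(\alpha)[X]$, and the right-hand side is non-negative for all $t$. Hence $M[X]\geqslant_d0$.

{\bf Sufficiency: }Call an analytic matrix $X$ a \emph{certificate of order $d$} for an affine space $\cA\subset\Hm^n$ if there is a real polynomial $f<_d0$ such that $A[X]=_df$ for all $A\in\cA$. Fix $k$ and write $r=r_k$. We prove the following by induction on $j$.

\emph{Claim.} Let $\cA$ be an infeasible affine space of dimension $j$, where $1\leqslant j\leqslant k$, and let $W\subset\F^n\setminus\{0\}$ have at most $k-j$ elements. Then $\cA$ has a certificate $X$ with $r$ columns and of even order $d\leqslant2^j$ such that
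\begin{equation}\label{eq:visible}
\ord(X^*w)\leqslant2^{j-1}\quad\text{for all }w\in W .
\end{equation}

The claim implies sufficiency. Indeed, suppose that $\cA=\{A(\alpha)\mid\alpha\in\R^k\}$ is infeasible. If $\dim\cA=0$, then all $N_i$ vanish and a constant $X$ violates \ref{K2}. Otherwise, apply the claim with $W=\emptyset$, multiply $X$ by $t^{(2^k-d)/2}$, and discard the terms of degree at least $2^k$. The result is a polynomial certificate of order $2^k$. Since $M$ and $M+N_i$ belong to $\cA$, it violates \ref{K2}.

To prove the claim, apply Lemma~\ref{lem:step} with $\cC=\cA$. Matrices with fewer than $r$ columns are padded with zeros.

\emph{Case 1: \ref{R1} holds, or \ref{R3} holds with $\cB=\emptyset$.}
Under \ref{R1}, the affine function $A\mapsto A[U]$ is non-positive on $\cA$ and not identically zero, so it is a negative constant. Also $p\leqslant r_j\leqslant r$. We put $X_0=U$. Under \ref{R3}, we put $X_0=u+tv_0$, for which $A[X_0]=_2-t$. Either way, $X_0$ is a certificate of order $2$ and of degree at most one.

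It remains to arrange \eqref{eq:visible} when $W\neq\emptyset$. Choose $v$ with $v^*w\neq0$ for all $w\in W$. If $j\geqslant2$, add $t^2v$ to the first column of $X_0$. The result is still a certificate of order $2$, and $\ord(X^*w)\leqslant2\leqslant2^{j-1}$.

If $j=1$, then $p=1$, so $X_0=u+tv_0$ in both situations, with $v_0=0$ under \ref{R1}. For $\F=\R$, the assumption $W\neq\emptyset$ gives $k\geqslant2$ and $r\geqslant2$, and we take $X=\begin{bmatrix}X_0&tv\end{bmatrix}$. For $\F=\mathbb{C}$, let $N$ span $\cA-\cA$, and multiply $v$ by a scalar of modulus one so that $\re(v^*Nu)=0$. Then $\phi_v$ is constant on $\cA$, and we take $X=u+t(v_0+\varepsilon v)$ with $\varepsilon>0$ sufficiently small. For both fields, $X$ is a certificate of order $2$ with $\ord(X^*w)\leqslant1$ on $W$.

In the remaining cases, $\cB\neq\emptyset$ and $m\geqslant1$. By the last statement of Lemma~\ref{lem:step}, $\cB$ contains a line, so $1\leqslant j-m<j$. In particular, Case~1 settles $j=1$. The induction hypothesis gives a certificate $X$ for $\cB$, with $r$ columns, polynomial $f$ and even order $d$, such that
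\begin{equation}\label{eq:ih}
d\leqslant2^{j-m},\qquad\ord(X^*w)\leqslant2^{j-m-1}\quad(w\in W).
\end{equation}
For $i<d$, let $\psi_i(A)$ be the coefficient of $t^i$ in $A[X]-f$. Each $\psi_i$ is an affine function on $\cA$ that vanishes on $\cB$, and
\begin{equation}\label{eq:defect}
A[X]=_df+\psi(A),\qquad\psi(A)\coloneqq\sum_{i<d}t^i\psi_i(A),
\end{equation}
for all $A\in\cA$. We modify $X$ so as to cancel $\psi$.

In Cases 2 and 3 this adds columns. We remove them by Lemma~\ref{lem:rank}, applied to $j+1$ matrices that affinely span $\cA$ together with the matrices $ww^*$, $w\in W$. These are at most $k+1$ matrices, and $(ww^*)[X]=\|X^*w\|^2$. Removing $s$ columns from a certificate for $\cA$ thus gives another certificate for $\cA$, and multiplies its order and each $\ord(X^*w)$ by $2^s$.

\emph{Case 2: \ref{R2} holds.}
There is a polynomial $G(t)\in\Hm^p$ with $\psi(A)=\tr(GU^*AU)$. For $c>\|G(0)\|$, the matrix
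\[
X_1=\begin{bmatrix}X&U(cI-G)^{1/2}\end{bmatrix}
\]
is analytic. Since $A[U]=0$, we have $A[X_1]=A[X]-\psi(A)=_df$ on $\cA$. Also, $\ord(X_1^*w)\leqslant\ord(X^*w)$. Now remove $p$ columns. As $p\leqslant m$, the claim follows from \eqref{eq:ih}.

\emph{Case 3: \ref{R3} holds and $m\geqslant2$.}
There is a polynomial vector $y(t)$ with $\psi=\phi_y$. Put
\[
X_1=\begin{bmatrix}t^{d/2}X&u-t^dy\end{bmatrix}.
\]
Using $u^*Au=0$ and \eqref{eq:defect}, we obtain
\[
A[X_1]=t^dA[X]-t^d\psi(A)+t^{2d}A[y]=_{2d}t^df .
\]
So $X_1$ is a certificate of order $2d$ for $\cA$. By \eqref{eq:ih}, $\ord(X_1^*w)\leqslant d/2+2^{j-m-1}\leqslant2^{j-m}$. After one column is removed, the order is $4d\leqslant2^{j-m+2}\leqslant2^j$, and the orders in \eqref{eq:visible} are at most $2^{j-m+1}\leqslant2^{j-1}$.

\emph{Case 4: \ref{R3} holds and $m=1$.}
Here we cannot afford an extra column, and this is the reason for carrying \eqref{eq:visible} through the induction. Write $\cB=\{A\in\cA\mid\ell(A)=0\}$ with a real affine function $\ell$. Then $Au=\ell(A)w_0$ on $\cA$ for some $w_0\neq0$. The set $W\cup\{w_0\}$ has at most $k-(j-1)$ elements, so we may choose $X$ such that \eqref{eq:ih} holds for $w_0$ as well. Thus
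\[
X^*w_0=t^eb(t),\qquad b(0)\neq0,\qquad e\leqslant2^{j-2},
\]
with $b$ analytic. Moreover, $\psi(A)=g(t)\ell(A)$ for a real polynomial $g$. For $\gamma\in\R$, define the analytic functions
\[
\rho=\gamma t^d-\frac{g}{2\|b\|^2},\qquad X_1=t^eX+\rho\,ub^* .
\]
Since $u^*Au=0$ and $X^*Au=\ell(A)t^eb$, we get
\[
A[X_1]=t^{2e}\bigl(A[X]+2\rho\|b\|^2\ell(A)\bigr)=_{d+2e}t^{2e}f .
\]
Hence $X_1$ is a certificate for $\cA$ with $r$ columns and of even order $d+2e\leqslant2^j$. For $w\in W$,
\[
X_1^*w=t^eX^*w+\rho\,(u^*w)\,b .
\]
If $u^*w=0$, this has order at most $e+2^{j-2}\leqslant2^{j-1}$. Otherwise, its coefficient of $t^d$ is $\gamma(u^*w)b(0)$ plus a vector independent of $\gamma$. It vanishes for at most one $\gamma$, and for all other $\gamma$ we have $\ord(X_1^*w)\leqslant d\leqslant2^{j-1}$. As $W$ is finite, some $\gamma$ gives \eqref{eq:visible}. This proves the claim.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:helly}}
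Necessity is clear. For sufficiency, we prove a stronger statement by induction on $j$.

\emph{Claim.} Let $\cC$ be an infeasible convex set of dimension at most $j$, where $j\geqslant0$. There are an $\F$-subspace $\cS\subset\F^n$ with $\dim\cS\leqslant j$ and a non-empty open set $\Omega\subset\F^n$ such that, for every $v\in\Omega$, no $A\in\cC$ is positive semi-definite on $\cS+\F v$.

The theorem follows by taking $j=k$ and choosing $V$ with $\im V=\cS+\F v$.

If $\cC=\emptyset$, take $\cS=\{0\}$ and $\Omega=\F^n$. If $\cC=\{A\}$, take $\cS=\{0\}$ and $\Omega=\{v\mid v^*Av<0\}$. We may now assume that $\dim\cC=j\geqslant1$, and we apply Lemma~\ref{lem:step}. Whenever $\cB\neq\emptyset$, the induction hypothesis for $\cC\cap\cB$ provides a pair $\cS',\Omega'$ with $\dim\cS'\leqslant j-m$.

\emph{Case 1: \ref{R1} or \ref{R2} holds.}
If $A\in\cC$ is positive semi-definite on $\im U$, then $A[U]\leqslant0$ forces $U^*AU=0$, that is, $A\in\cB$. If $\cB\neq\emptyset$, take $\cS=\cS'+\im U$ and $\Omega=\Omega'$. Then $\dim\cS\leqslant j-m+p\leqslant j$. If $\cB=\emptyset$, we are in case \ref{R1}, and we take $\cS=\im U$ and $\Omega=\F^n$. Here $p\leqslant j$, because either $p=1$ or $p\leqslant h(p)-1\leqslant j$.

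In the other two cases, $u^*Au=0$ on $\cA$. Therefore, if $A\in\cA$ is positive semi-definite on a subspace containing $u$ and $v$, then $\phi_v(A)=0$.

\emph{Case 2: \ref{R3} holds and $\cB\neq\emptyset$.}
Choose $v_1,\dots,v_{m-1}$ such that $\phi_{v_1},\dots,\phi_{v_{m-1}}$ are linearly independent. The vectors $v$ for which $\phi_v$ lies in their span form a proper real subspace $\mathcal{E}$ of $\F^n$. Put
\[
\cS=\cS'+\spn\{u,v_1,\dots,v_{m-1}\},\qquad\Omega=\Omega'\setminus\mathcal{E} .
\]
Then $\dim\cS\leqslant j$, and $\Omega$ is open and non-empty. Suppose that $A\in\cC$ is positive semi-definite on $\cS+\F v$ with $v\in\Omega$. The functions $\phi_{v_1},\dots,\phi_{v_{m-1}},\phi_v$ vanish at $A$ and form a basis of the affine functions vanishing on $\cB$. Hence $A\in\cC\cap\cB$. But $A$ is positive semi-definite on $\cS'+\F v$ and $v\in\Omega'$, a contradiction.

\emph{Case 3: \ref{R3} holds and $\cB=\emptyset$.}
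Since $\phi_{v_0}=-1$, no $A\in\cA$ is positive semi-definite on $\spn\{u,v_0\}$. If $j\geqslant2$, take this span as $\cS$, and $\Omega=\F^n$. Let $j=1$. As $\cA$ is infeasible, the last statement of Lemma~\ref{lem:step} shows that $Au$ is the same non-zero vector $w$ for all $A\in\cA$. Take $\cS=\F u$ and $\Omega=\{v\mid\re(v^*w)\neq0\}$.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
{\bf (a): }For $x=(y,z_1,\dots,z_k)\in\F^{k+1}$, let
\begin{gather*}
x^*Mx=-\re(\bar yz_k),\qquad x^*N_kx=|y|^2,\\
x^*N_ix=|z_{i+1}|^2-\re(\bar yz_i)\qquad(1\leqslant i<k).
\end{gather*}
In $A(\alpha)$, the diagonal entries belonging to $z_1,\dots,z_k$ are $0,\alpha_1,\dots,\alpha_{k-1}$. The entries that couple these coordinates to $y$ are $-\alpha_1/2,\dots,-\alpha_{k-1}/2,-1/2$. If $A(\alpha)\succcurlyeq0$, we obtain successively $\alpha_1=0,\dots,\alpha_{k-1}=0$ and finally $-1/2=0$. So \eqref{eq:lmi} is infeasible.

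Let $d<2^k$, and let $X$ be a polynomial matrix with rows $y,z_1,\dots,z_k$ and $N_i[X]=_d0$ for all $i$. From $\|y\|^2=_d0$ we get $\ord y\geqslant d/2$. Next, $\ord z_i\geqslant d(1/2-2^{-i})$ for all $i$. This is trivial for $i=1$, and $\|z_{i+1}\|^2=_d\re(z_iy^*)$ gives the inductive step
\[
2\ord z_{i+1}\geqslant\min\{d,\ \ord y+\ord z_i\}\geqslant d(1-2^{-i}).
\]
Consequently,
\[
\ord M[X]\geqslant\ord y+\ord z_k\geqslant d(1-2^{-k})>d-1 .
\]
Thus $M[X]=_d0$, and $T(d,r)$ holds for every $r$.

For $V\in\F^{(k+1)\times k}$, the space $\im V$ lies in a hyperplane $c_0y+\sum_ic_iz_i=0$. If $c_1=\dots=c_k=0$, then $y=0$ on it and $\alpha=0$ works. Otherwise, let $l\geqslant1$ be the least index with $c_l\neq0$. Put $\alpha_i=0$ for $i<l$ and $\alpha_i=1$ for $l\leqslant i<k$. Then
\[
x^*A(\alpha)x=\alpha_k|y|^2+\sum_{i>l}|z_i|^2-\re\Bigl(\bar y\sum_{i\geqslant l}z_i\Bigr).
\]
On the hyperplane, $z_l$ is a linear function of $y,z_{l+1},\dots,z_k$. Completing squares shows that the form is non-negative there for large $\alpha_k$.

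{\bf (b): }Let $n=r_k$ and $M=-I$, and let $N_1,\dots,N_k$ span the matrices in $\Hm^n$ with zero trace. This is possible since $h(n)-1\leqslant k$. Then $\tr A(\alpha)=-n$, so \eqref{eq:lmi} is infeasible. Suppose that $X\in\F[t]^{n\times r}$ violates $T(d,r)$, and let $t^aX_a$ be its lowest non-zero term. From $M[X]<_d0$ we get $2a<d$, and hence $N_i[X_a]=0$ for all $i$. So $X_aX_a^*$ is a non-zero multiple of $I$, which requires $r\geqslant n=r_k$.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:one}}
Insert $x+t\xi$ into $T(2,1)$, and note that $\xi$ may be replaced by $-\xi$. This shows that $T(2,1)$ is equivalent to \ref{NS2} together with the following condition: if $x^\top Nx=x^\top Mx=0$, then $\xi^\top Nx=0$ implies $\xi^\top Mx=0$. For vectors with $Nx=0$, this condition is \ref{NS3}. For vectors with $Nx\neq0$, it follows from \ref{NS2}. Indeed, such an $x$ minimizes the form of $M$ on the zero set of the form of $N$ and is a regular point of that set, so $Mx\in\R Nx$ by the Lagrange multiplier rule.\hfill\qed

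\subsection{Proof of Corollary~\ref{cor:S}}
Necessity holds because the polynomials $f\geqslant_d0$ form a convex cone that contains $S[X]$ for every $S\succcurlyeq0$. For sufficiency, let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and consider $\widetilde M=\diag(M,0)$ and $\widetilde N_i=\diag(-N_i,e_ie_i^\top)$ in $\Hm^{n+k}$. Let $\widetilde X$ consist of $X$ followed by rows $s_1,\dots,s_k$. If $\widetilde N_i[\widetilde X]=_d0$ for all $i$, then $N_i[X]=_d\|s_i\|^2\geqslant_d0$, and so $\widetilde M[\widetilde X]=M[X]\geqslant_d0$. Theorem~\ref{thm:main} now gives $\alpha$ with $\widetilde M+\sum_i\alpha_i\widetilde N_i\succcurlyeq0$. The two diagonal blocks are the required inequalities.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:sdp}}
Let $\gamma\in[-\infty,\infty]$ be the left-hand infimum. The set $\{A(\alpha)\mid J(\alpha)<\gamma\}$ is convex, infeasible and of dimension at most $k$. By Theorem~\ref{thm:helly}, its compression by some $V\in\F^{n\times(k+1)}$ is infeasible. For this $V$, the right-hand infimum is at least $\gamma$. The reverse inequality holds for every $V$.\hfill\qed

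\subsection{Proof of Corollary~\ref{cor:minimal}}
Let $j=\dim\cA$. The result quoted from~\cite{Lourenco} and minimality give $j\leqslant n-1$. By Theorem~\ref{thm:helly}, some compression of $\cA$ to size $j+1$ is infeasible. Its distance to the positive semi-definite cone is still zero, so it is weakly infeasible. Hence $j+1\geqslant n$.\hfill\qed

\end{document}
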